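# A COUNTING PROOF OF THE DUGHMI–ROUGHGARDEN BLACK-BOX REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dughmi and Roughgarden showed that a welfare-maximization binary packing problem of polynomial dimension has a truthful-in-expectation FPTAS whenever it has an FPTAS. The running time and welfare guarantees of the mechanism hold in expectation. Their proof rests on a theorem of Röglin and Teng about smoothed complexity. We give a short, self-contained proof that keeps their lotteries but replaces smoothed complexity with one injection between finite sets. Given a deterministic FPTAS, the allocation rule in dimension $d$ calls it $O(d)$ times in expectation and never asks for a relative error below $\epsilon/(4d^3)$. A separate extension covers an FPTAS whose own guarantees hold only in expectation.

**Key words.** truthful mechanisms, approximation schemes, black-box reductions, isolation lemma

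**AMS subject classifications.** 68W25, 68W20, 91B03

## 1. Introduction.

A mechanism for welfare maximization must choose a good outcome using values reported by players who may lie. The Vickrey–Clarke–Groves (VCG) payments remove the incentive to lie, provided that the mechanism optimizes *exactly* over a range fixed in advance. A fully polynomial-time approximation scheme (FPTAS) does not meet this condition, however small its error. This is what makes the following theorem of Dughmi and Roughgarden [4, Theorem 4.2] surprising.

MAIN RESULT (INFORMAL). *For welfare-maximization binary packing problems of polynomial dimension, any FPTAS can be converted into a truthful-in-expectation mechanism that is an FPTAS, with running time and welfare measured in expectation.*

The original proof perturbs the objective at random and then solves the perturbed problem exactly. The second step is the hard one, and it is imported from the theory of smoothed complexity [1, 11]. That theory handles all independent perturbations of bounded density, whereas a mechanism chooses its own perturbation. This suggests a question:

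*If we may choose the noise, how easily can an FPTAS be made to find an exact optimum?*

We show that a four-line algorithm suffices. Its correctness and its expected running time take one paragraph each. The resulting proof of the theorem uses no outside results.

### 1.1. Summary of results and techniques.

Scale the objective to a vector $a$ with polynomially bounded entries, and add a uniformly random vector $r\in\{1,\dots,d\}^d$. At this scale the FPTAS achieves additive error less than $1$ in polynomial time. We want an exact maximizer for $a+r$.

The natural plan is to refine the precision until it separates the best solution from the second best. Isolation arguments bound the probability of a gap below $\delta$ by a quantity linear in $\delta$. Resolving such a gap may cost a high power of $1/\delta$, so this does not bound the expected running time.

We keep the precision fixed and build the solution one bit at a time. To test a candidate prefix, we move each of the corresponding coefficients one unit in the prefix's favor and run the FPTAS. We keep the prefix if the answer begins with it. Two observations complete the analysis.

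- *Every prefix of an optimum is kept.* After the shift, each solution that disagrees with the prefix is at least one unit behind.
- *Few prefixes are kept.* From a successful query we can read off the prefix, undo the shift, and recover $r$. There are $(d+2)^d$ possible queries and $d^d$ choices of $r$. So on average at most $(1+2/d)^d<8$ prefixes of each length are kept.

Section 3 proves these two statements, and section 4 deduces the theorem. Ties and near-ties need no separate treatment, and all distributions have finite support. Section 5, which the preceding sections do not use, treats randomized approximation schemes and non-packing problems.

### 1.2. Relation to previous work.

We know of no earlier proof of the theorem other than that of [4], and the mechanism design part of our argument comes from there. The lotteries in section 4.1 are the "random singleton" scheme of [4], with discrete noise in place of continuous noise. Equation (3) is the one case we need of that paper's duality between perturbed objectives and perturbed solutions. The framework of maximizing over a range of distributions follows Dobzinski and Dughmi [3]. For single-parameter problems, Briest, Krysta, and Vöcking [2] had already given a deterministic reduction.

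The part we replace is [4, Proposition 2.4], which turns an FPTAS into an exact algorithm with smoothed polynomial running time. Behind it lie the gap estimates and adaptive rounding of Beier and Vöcking [1], and their strengthening to expected running time by Röglin and Teng [11]. Our proof has no gap estimate, rounding, or tail bound. We do not recover the theorem of [11] for general densities, since the mechanism needs only uniform noise.

Our counting argument adapts Ta-Shma's proof [12] of the isolation lemma of Mulmuley, Vazirani, and Vazirani [9]; see also Faber and Harris [5]. Ta-Shma shifts the weights in favor of an optimal set and observes that the shift can be undone. Friedlander [6] uses related translations of optimality cones to bound stability radii under Gaussian noise. Branching on prefixes is also classical, as in Lawler [8]. What we add is to use the shift as the algorithm's *test* for a prefix, and to undo it from the answer of an *approximation* algorithm. The injection then counts the algorithm's work directly.

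## 2. Preliminaries.

### 2.1. Packing problems and approximation schemes.

A *binary packing problem* specifies a family of nonempty, downward-closed feasible sets $\mathcal S\subseteq\{0,1\}^d$. An instance consists of such a set and any objective $v\in\mathbb Q_+^d$, and asks for an $x\in\mathcal S$ that maximizes $v^Tx$. The problem has *polynomial dimension* if $d$ is polynomially bounded in the description length of $\mathcal S$. In *welfare maximization*, each of $n$ players has a private vector $u_i\in\mathbb Q_+^d$ and utility $u_i^Tx$, and $v=\sum_i u_i$. Rational numbers are written in binary and in lowest terms.

An FPTAS $\mathcal F$ maps $(\mathcal S,v,\eta)$ to a feasible solution worth at least $1-\eta$ times the optimum, in time polynomial in the input length and $1/\eta$. For a randomized algorithm, and in particular for our mechanisms, value and time are measured in expectation, as in [4]. We take the given scheme $\mathcal F$ to be deterministic, except in section 5.1.

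We may assume that $\mathcal S$ contains every unit vector $e_j$. Indeed, $e_j\in\mathcal S$ exactly when $\mathcal F(\mathcal S,e_j,1/2)$ has a $1$ in position $j$. Any coordinate that fails this test vanishes on all of $\mathcal S$ and can be dropped.

### 2.2. Mechanisms and payments.

A mechanism maps the players' reports to a random outcome and random payments. It is *truthful in expectation* if, whatever the others report, reporting $u_i$ maximizes player $i$'s expected utility minus expected payment. Following [4], we also require that expected payments be non-negative and that the expected payoff of a truthful player be non-negative (*individual rationality*).

Fix $\mathcal S$. Let $Y(v)$ be the random outcome of an allocation rule when the reports sum to $v$, and let $\mu(v)=\mathbf E[Y(v)]$. The rule is *maximal in distributional range* (MIDR) if

$$v^T\mu(v)\ \ge\ v^T\mu(v')\qquad\text{for all } v,v'\in\mathbb Q_+^d. \tag{1}$$

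For completeness we include the standard VCG argument (see [10, 3]).

LEMMA 2.1. *Given an MIDR rule, $n$ additional runs of it suffice to compute payments that make it truthful and individually rational in expectation. These payments are non-negative in expectation.*

*Proof.* Let $v$ be the sum of all reports and $w$ the sum of the reports other than $i$'s. Charge player $i$ the amount $w^T(Y(w)-Y(v))$, whose expectation is non-negative by (1). If the player has true vector $u_i$ and reports $u_i'$, the expected payoff is

$$(u_i+w)^T\mu(u_i'+w)-w^T\mu(w).$$

By (1), this is largest at $u_i'=u_i$. Its value there is at least its value at $u_i'=0$, which is $u_i^T\mu(w)\ge0$. ∎

## 3. Exact optimization by confirming prefixes.

### 3.1. The search.

Fix $\mathcal S$ and a vector $a\in\mathbb Q_+^d$, and let

$$R=\{1,\dots,d\}^d,\qquad Z=\{0,\dots,d+1\}^d.$$

An *oracle* is any function $A:Z\to\mathcal S$. It is *accurate at $z$* if

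$$(a+z)^TA(z)\ >\ \max_{x\in\mathcal S}\,(a+z)^Tx-1.$$

For a string $b\in\{0,1\}^k$ with $1\le k\le d$, define the shift

$$s(b)=(2b_1-1,\ \dots,\ 2b_k-1,\ 0,\ \dots,\ 0)\in\{-1,0,1\}^d.$$

If $r\in R$, then $r+s(b)\in Z$. We say that $b$ is *confirmed at $r$* if the solution $A(r+s(b))$ begins with $b$.

---

**Algorithm 1** Prefix search.

**Input:** The vector $a$, an oracle $A$, and $r\in R$.
**Output:** A solution in $\mathcal S$.

1. Let $L_0$ consist of the empty string.
2. For $k=1,\dots,d$:
3. &emsp;Let $L_k$ consist of those strings $b0$ and $b1$, for $b\in L_{k-1}$, that are confirmed at $r$.
4. Return an $x\in L_d$ that maximizes $(a+r)^Tx$, or $\mathbf 0$ if $L_d$ is empty.

---

A confirmed string of length $d$ is itself an answer of the oracle. Hence $L_d\subseteq\mathcal S$, and the output is feasible.

### 3.2. Correctness and running time.

LEMMA 3.1. *Let $x^*$ maximize $(a+r)^Tx$ over $\mathcal S$. If $A$ is accurate at $r+s(b)$ for each of the $d$ nonempty prefixes $b$ of $x^*$, then Algorithm 1 returns a maximizer of $(a+r)^Tx$ over $\mathcal S$.*

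*Proof.* Let $b$ be a nonempty prefix of $x^*$, and suppose that $y\in\mathcal S$ does not begin with $b$. The quantity $s(b)^T(x^*-y)$ counts the positions of $b$ at which $y$ differs from it, so it is at least $1$. Also $(a+r)^T(x^*-y)\ge0$. Adding the two gives

$$(a+r+s(b))^T(x^*-y)\ \ge\ 1,$$

so accuracy rules out $A(r+s(b))=y$. Thus every nonempty prefix of $x^*$ is confirmed, and $x^*\in L_d$. ∎

LEMMA 3.2. *For every oracle $A$, Algorithm 1 makes fewer than $16d$ oracle calls in expectation when $r$ is uniform in $R$.*

*Proof.* Fix $k$, and consider the pairs $(r,b)\in R\times\{0,1\}^k$ for which $b$ is confirmed at $r$. The map

$$(r,b)\ \longmapsto\ z=r+s(b)\in Z$$

is injective on these pairs, because $b$ is the first $k$ bits of $A(z)$ and then $r=z-s(b)$. Therefore

$$\mathbf E\,|L_k|\ \le\ \frac{|Z|}{|R|}=\Bigl(1+\frac2d\Bigr)^d<e^2<8.$$

The number of calls is $2(|L_0|+\dots+|L_{d-1}|)$. ∎

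## 4. The main result.

### 4.1. The lotteries.

Fix a rational $\epsilon\in(0,1)$, and put $\beta=\epsilon/d^3$. For $r\in R$ and $x\in\mathcal S$, let $D_{r,x}$ be the lottery that outputs

- $x$, with probability $1-\epsilon$;
- each of $e_1,\dots,e_d$, with probability $\beta\,r^Tx$;
- $\mathbf 0$, with the remaining probability.

This is well defined because $r^Tx\le d^2$, so the unit vectors receive total probability at most $\epsilon$. The lottery does not depend on the reports, and its mean is

$$m_r(x)=(1-\epsilon)x+\beta\,(r^Tx)\,\mathbf 1. \tag{2}$$

For $v\ne0$, let $V=\sum_jv_j$. The expected welfare of $D_{r,x}$ is then

$$v^Tm_r(x)=\beta V\,(a+r)^Tx,\qquad\text{where}\quad a=\frac{1-\epsilon}{\beta V}\,v. \tag{3}$$

So finding the best lottery for a given $r$ is exactly the problem solved in section 3.

### 4.2. Completing the proof.

THEOREM 4.1 (main result; Dughmi and Roughgarden [4]). *Let $\Pi$ be a welfare-maximization binary packing problem of polynomial dimension with a (deterministic) FPTAS $\mathcal F$. Then $\Pi$ has a truthful-in-expectation mechanism whose expected welfare is at least $1-\epsilon$ times the optimum and whose expected running time is polynomial in the input length and $1/\epsilon$. The mechanism uses $\mathcal F$ as a black box. In expectation, it is individually rational and charges non-negative payments.*

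*Proof.* The allocation rule draws $r$ uniformly from $R$, computes a solution $x_r(v)$, and outputs a sample from $D_{r,x_r(v)}$. If $v=0$, it takes $x_r(v)=\mathbf 0$. Otherwise $x_r(v)$ is the output of Algorithm 1, with $a$ as in (3) and the oracle

$$A(z)=\mathcal F\Bigl(\mathcal S,\ a+z,\ \frac{\epsilon}{4d^3}\Bigr).$$

The objective $a+z$ is non-negative, so this is a valid call. For all $z\in Z$ and $x\in\mathcal S$, the inequality $v^Tx\le V$ gives

$$(a+z)^Tx\ \le\ \frac{d^3}{\epsilon}+d(d+1)\ \le\ \frac{3d^3}{\epsilon}. \tag{4}$$

The additive error of $A$ is thus at most $3/4$, and $A$ is accurate everywhere. By Lemma 3.1 and (3),

$$v^Tm_r(x_r(v))\ \ge\ v^Tm_r(x)\qquad\text{for all } r\in R,\ x\in\mathcal S. \tag{5}$$

This also holds trivially when $v=0$.

*Incentives.* Put $x=x_r(v')$ in (5) and average over $r$. The result is (1), so Lemma 2.1 supplies the payments.

*Welfare.* Let $x$ in (5) be optimal for $v$. By (2), the right-hand side is at least $(1-\epsilon)v^Tx$.

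*Running time.* The oracle does not depend on $r$, so by Lemma 3.2 the search calls $\mathcal F$ fewer than $16d$ times in expectation. Every call has input length and inverse precision bounded by one fixed polynomial. All sampling probabilities are rationals of polynomial length, so they can be realized exactly with fair coins in expected polynomial time. The payments take $n$ more runs of the same rule. ∎

## 5. Extensions.

### 5.1. Randomized approximation schemes.

The proof in [4] converts the given FPTAS into an exact algorithm, and so, like section 4, it uses the approximation guarantee on every run. The definition of an FPTAS in [4] also admits guarantees that hold only in expectation. We now show that the theorem remains true under this weaker hypothesis.

We make errors exponentially rare and cancel them in an expensive branch that is itself exponentially rare. This device is known from perfect sampling; see Göbel, Liu, Manurangsi, and Pappik [7]. It applies here because Lemma 3.2 does not require accuracy.

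THEOREM 5.1. *The conclusion of Theorem 4.1 also holds if $\mathcal F$ uses fair coins, always returns a feasible solution, and meets its value and time guarantees in expectation. Here black-box access includes supplying the coins of $\mathcal F$ and stopping it early.*

*Proof.* Suppose first that $v\ne0$, and define $a$ by (3). Let the integer $\tau$ be a polynomial bound on the expected running time of $\mathcal F(\mathcal S,a+z,\epsilon/(16d^4))$ for all $z\in Z$. Put $T=4d\tau$ and $N=2^T$. For a seed $\sigma\in\{0,1\}^T$, let $A_\sigma(z)$ be the result of this call with coins $\sigma$, or $\mathbf 0$ if the call takes more than $T$ steps. Each $A_\sigma$ is an oracle.

By (4), an uninterrupted call has expected additive error at most $3/(16d)$. Apply Markov's inequality to the error and to the time. For each $z$, the oracle $A_\sigma$ is then inaccurate at $z$ for at most a $1/(2d)$ fraction of the seeds. Fix $r$, and let $x_\sigma$ be the output of Algorithm 1 with oracle $A_\sigma$. By Lemma 3.1 and a union bound over $d$ prefixes, $x_\sigma$ is optimal for $a+r$ for at least half of the seeds.

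Rank the seeds by decreasing $(a+r)^Tx_\sigma$, breaking ties lexicographically. Let $X$ be the solution $x_\sigma$ of the best-ranked among $t=T+\lceil\log_2(2d/\epsilon)\rceil$ independent uniform seeds. The event $G$ that $X$ is optimal for $a+r$ fails with probability at most $2^{-t}$. Since $m_r(X)\in[0,1]^d$, the vector

$$\Delta=\mathbf E[m_r(X)\mid G]-\mathbf E[m_r(X)]$$

satisfies $|\Delta_j|\le2^{-t}\le\epsilon/(2dN)$ for all $j$.

We can compute $\Delta$ exactly using $N$ runs of Algorithm 1, one per seed, and further time at most $N$ times a polynomial. Indeed, the seed of rank $\ell$ is selected with probability $((N-\ell+1)^t-(N-\ell)^t)/N^t$, and the optimal seeds are those tied in value with the first. If $v=0$, we instead set $X=\mathbf 0$, $\Delta=\mathbf 0$, and $N=1$, and let $G$ be the sure event.

The allocation rule draws $r$ uniformly and independently takes one of three branches.

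1. With probability $1-\epsilon$, it computes $X$ and samples from $D_{r,X}$.
2. With probability $\epsilon(1-1/N)$, it outputs each $e_j$ with probability $1/(2d)$, and otherwise $\mathbf 0$.
3. With probability $\epsilon/N$, it computes $\Delta$. It then outputs each $e_j$ with probability $1/(2d)+(1-\epsilon)N\Delta_j/\epsilon$, which lies in $[0,1/d]$, and otherwise $\mathbf 0$.

Given $r$, the mean outcome is

$$(1-\epsilon)\,\mathbf E[m_r(X)\mid G]+\frac{\epsilon}{2d}\,\mathbf 1.$$

The second term does not depend on $v$. By (3), the vector $\mathbf E[m_r(X)\mid G]$ maximizes $v^Tm$ over the convex hull of $\{m_r(x):x\in\mathcal S\}$, which also does not depend on $v$. Averaging over $r$ gives (1), so Lemma 2.1 applies. By (2), the expected welfare is at least $(1-\epsilon)^2$ times the optimum, and running the rule with $\epsilon/2$ gives the stated ratio.

Finally, Lemma 3.2 applies to every $A_\sigma$, so each run of Algorithm 1 takes polynomial time in expectation over $r$. The first branch makes $t$ runs. The third makes $N$ runs but is taken with probability $\epsilon/N$, independently of $r$. The expected total time is polynomial. ∎

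### 5.2. Non-packing problems.

As observed in [4, section 5.2], downward closure can be weakened to $\mathbf 0\in\mathcal S$. The same holds for our proof of Theorem 4.1. Let $y^j=\mathcal F(\mathcal S,e_j,1/2)$. Use $y^j$ in place of $e_j$ in the lotteries, so that $\sum_jy^j$ replaces $\mathbf 1$ in (2), and put $V=\sum_jv^Ty^j$.

If some feasible $x$ has $x_j=1$, then $y^j_j=1$. Hence $v^Tx\le V$ for all $x\in\mathcal S$. When $V>0$, statements (3)–(5) follow as before. When $V=0$, every solution has welfare zero, and we take $x_r(v)=\mathbf 0$.
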